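# Null Space Algorithms with Few or No Range Space Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many range space steps a null space algorithm for equality constrained optimization needs. The analysis is local, and assumes Lipschitz second derivatives, independent constraint gradients and the second order sufficient condition. If the reduced Hessians of the constraints are linearly independent, one range space step in the whole run is enough for one step q-superlinear convergence, even with first derivatives only. If every nontrivial combination of these matrices is indefinite, none is needed. We also find the best worst case q-order of deterministic methods that evaluate derivatives up to the second order at their iterates. With a range space step in every $L$-th iteration, $2\le L\le\infty$, it is $\max\{3^{1/L},\rho\}$, where $\rho^{\ell+1}+\rho^{\ell}=3$ and $\ell$ is an integer determined by the independent reduced Hessians. For a single constraint with nonzero curvature, $\rho=(\sqrt{13}-1)/2$.

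## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $p=n-m\ge1$. Let $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. A subscript $k$ denotes evaluation at the iterate $x_k$, and $e_k$ is the distance from $x_k$ to the solution $x^*$.

The two sided reduced Hessian method takes the step $v_k+h_k$. The range space step $v_k$ satisfies $c_k+A_k^Tv_k=0$, and the null step is

$$h_k=-Z_kB_k^{-1}Z_k^Tg_k. \tag{1.2}$$

Here the columns of $Z_k$ form a basis of the null space of $A_k^T$, and $B_k$ approximates the reduced Hessian of the Lagrangian. With accurate $B_k$ the method is two step q-superlinearly convergent (see Nocedal and Overton (1985)). Examples of Byrd (1985) and Yuan (1985) show that one step q-superlinear convergence can fail. It can be recovered with a second evaluation of the constraints (Byrd (1990)).

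Yuan (2001) observed that the range space part of the method is the faster one, and proposed to take null steps more often than range space steps. His algorithm takes two null steps for each range space step. It is natural to ask how far this proposal can be pushed. Can the range space step be taken only once, or never, and what does this cost in the order of convergence?

We call iteration $k$ a *null iteration* if

$$A_k^T(x_{k+1}-x_k)=0, \tag{1.3}$$

and a *range iteration* otherwise. Several methods allow null iterations while the infeasibility is small, among them those of Bielschowsky and Gomes (2008), Gould and Toint (2010) and Bellavia, Gratton, Morini and Toint (2026). They rely on later range iterations to remove the infeasibility that the null steps create. Goyens and Feppon (2026) show that, with a Riemannian Newton step in the null space, quadratic convergence requires a range space step which essentially reproduces SQP. We know of no earlier superlinear convergence result for curved constraints with a bounded number of range iterations.

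A null step changes $c$ by a term that is quadratic in the step. Our algorithm plans its future null steps so that these changes add up to $-c_k$. Moving in the normal direction by tangential steps is familiar from the game of Kohn and Serfaty (2006) for motion by curvature. Indefiniteness conditions like ours occur in second order open mapping theorems (see Agrachev and Sachkov (2004)). The difficulty here is that the steps must shrink superlinearly, and so their effect on $c$ disappears quickly.

The following rough balance explains the result. The step from $x_{k-1}$ changes $c$ by an unpredictable amount of size $e_{k-1}^3$. Moving $x_{j+1}$ by a fraction of $e_{j+1}$ alters the total future change of $c$ by about $e_je_{j+1}$, but only within a subspace of $\Re^m$. If $\ell$ such subspaces are needed to fill $\Re^m$, we must have

$$e_{k+\ell-1}e_{k+\ell}\ \ge\ \text{const}\cdot e_{k-1}^3. \tag{1.4}$$

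This leads to the equation $\rho^{\ell+1}+\rho^\ell=3$ for the q-order.

In the next section we give the algorithm and prove that it attains this order locally whenever $\ell$ is finite. We also treat a secant version, the removal of the last range iteration, and periodic range iterations. In Section 3 we prove that (1.4) cannot be avoided in the worst case, and deduce the optimal q-orders. Section 4 gives examples.

## 2 The Algorithm and Its Convergence

Write $A^*=A(x^*)$. Fix an $n\times p$ matrix $S$ such that $(A^*,S)$ is nonsingular; for instance, $S$ may select the nonbasic variables. Near $x^*$ define $(Y(x),Z(x))=(A(x),S)^{-T}$, so that

$$A^TY=I,\quad A^TZ=0,\quad S^TY=0,\quad S^TZ=I,\quad YA^T+ZS^T=I. \tag{2.1}$$

Let $\bar g=Z^Tg$ and $z=S^T(x-x^*)$. The null steps from $x$ are the vectors $Z(x)u$, and such a step changes $z$ to $z+u$.

**Assumption 2.1** *The functions $f$ and $c$ have locally Lipschitz second derivatives. The matrix $A^*$ has full column rank, $c(x^*)=0$ and $g(x^*)=A^*\lambda^*$. The matrix $G=Z^{*T}W^*Z^*$ is positive definite, where $W^*=\nabla^2f(x^*)-\sum_i\lambda_i^*\nabla^2c_i(x^*)$.*

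The reduced Hessians of the constraints are $H_i=Z^{*T}\nabla^2c_i(x^*)Z^*$. Define

$$H(\lambda)=\sum_{i=1}^m\lambda_iH_i,\qquad q(u,w)=(u^TH_iw)_{i=1}^m,\qquad Q(u)=\tfrac12q(u,u).$$

We say that $w_1,\dots,w_j\in\Re^p$ are *spanning* if

$$q(w_1,\Re^p)+\dots+q(w_j,\Re^p)=\Re^m. \tag{2.2}$$

Equivalently, no $H(\lambda)$ with $\lambda\neq0$ annihilates all of them. The *index* $\ell$ is the least number of spanning vectors, with $\ell=\infty$ if there are none. It does not depend on $S$. It is finite exactly when $H_1,\dots,H_m$ are linearly independent, and then $\ell\le p$. Let $\rho_\ell>1$ be the root of $\rho^{\ell+1}+\rho^\ell=3$, and let $\rho_\infty=1$.

Suppose that $\ell<\infty$. Choose linearly independent unit vectors $w_1,\dots,w_p$, extended by $w_{j+p}=w_j$, such that any $\ell$ consecutive ones are spanning. Each requirement fails only on a proper algebraic set, so almost every choice will do.

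By Lemma 2.3 below, null steps that take $z$ through the values $\zeta_0,\dots,\zeta_N,0$ change $c$ by approximately

$$D(\zeta_0,\dots,\zeta_N)=\sum_{j=0}^{N-1}Q(\zeta_{j+1}-\zeta_j)+Q(\zeta_N). \tag{2.3}$$

Iteration $k$ uses symmetric approximations $B_k$ of $G$ and $H_{i,k}$ of $H_i$. We write $q_k$ and $D_k$ for $q$ and $D$ formed with the $H_{i,k}$. The vector $\hat z_k=B_k^{-1}\bar g_k$ estimates $z_k$, and $\zeta_j$ will be the planned value of $z_j$.

**Algorithm 2.2** The parameters are $M\ge1$, $\alpha\in(0,1]$, and the root $\rho>1$ of

$$\rho^{\ell+1}+\rho^\ell=2+\alpha. \tag{2.4}$$

Let $t_0=\|c_0\|^{1/2}+\|\bar g_0\|$ and $t_{j+1}=Mt_j^\rho$. Initially $\zeta_j=t_jw_j$ for $j\ge1$.

*Iteration $0$.* Set

$$b=-c_0-D_0(\hat z_0,\zeta_1,\dots,\zeta_{\ell+1}),\qquad u_0=\zeta_1-\hat z_0,\qquad x_1=x_0+Y_0b+Z_0u_0. \tag{2.5}$$

*Iteration $k\ge1$.* Let $J_k$ be the matrix of the map $(\delta_1,\dots,\delta_\ell)\mapsto\sum_{i=1}^\ell q_k(w_{k+i-1},\delta_i)$. For $\mu\in\Re^m$ let $(\delta_1(\mu),\dots,\delta_\ell(\mu))=J_k^+\mu$, and define

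$$\zeta_{k+i}(\mu)=\zeta_{k+i}+\delta_i(\mu)/t_{k+i-1},\qquad i=1,\dots,\ell,$$

$$\Phi_k(\mu)=c_k+D_k\big(\hat z_k,\zeta_{k+1}(\mu),\dots,\zeta_{k+\ell}(\mu),\zeta_{k+\ell+1}\big). \tag{2.6}$$

Starting from $\mu=0$, repeat $\mu\leftarrow\mu+\Phi_k(\mu)$ until $\|\Phi_k(\mu)\|\le t_k^3$. Replace $\zeta_{k+i}$ by $\zeta_{k+i}(\mu)$ for $i=1,\dots,\ell$, and set

$$u_k=\zeta_{k+1}-\hat z_k,\qquad x_{k+1}=x_k+Z_ku_k. \tag{2.7}$$

The step (2.7) equals $h_k+Z_k\zeta_{k+1}$. Thus a second null step has taken the place of $v_k$. The inner loop needs no evaluations of the problem functions.

We begin with some Taylor expansions. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

**Lemma 2.3** *Let Assumption 2.1 hold. For small $e=\|x-x^*\|$ and small $u$,*

$$e\asymp\|c(x)\|+\|z\|\asymp\|c(x)\|+\|\bar g(x)\|, \tag{2.8}$$

$$\bar g(x)=Gz+O(\|c(x)\|+e^2), \tag{2.9}$$

$$c(x+Z(x)u)=c(x)+Q(u)+O\big((e+\|u\|)\|u\|^2\big). \tag{2.10}$$

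**Proof** By (2.1), $x-x^*=Y^*c(x)+Z^*z+O(e^2)$. Moreover

$$\bar g(x)=Z(x)^T(g(x)-A(x)\lambda^*)=Z^{*T}W^*(x-x^*)+O(e^2).$$

These relations give (2.9), and also (2.8) because $G$ is nonsingular. Relation (2.10) follows from $A^TZ=0$ and $Z(x)^T\nabla^2c_i(x)Z(x)=H_i+O(e)$. **QED**

The accuracy that we need of the matrices is

$$\|B_k-G\|+\sum_i\|H_{i,k}-H_i\|\le\Gamma t_k^\alpha, \tag{2.11}$$

where $\Gamma\ge1$. For constants $K$ and $0<\gamma\le1/(4\ell)$, we shall prove that at the beginning of every iteration $k\ge1$

$$\begin{aligned}
\|\zeta_{k+i}-t_{k+i}w_{k+i}\|&\le(\ell-i)\gamma\,t_{k+i},\qquad i=0,\dots,\ell,\\
\|z_k-\zeta_k\|&\le Kt_{k-1}^{1+\alpha},\\
\|c_k+D(\zeta_k,\dots,\zeta_{k+\ell})\|&\le Kt_{k-1}^{2+\alpha}.
\end{aligned} \tag{2.12}$$

In Lemmas 2.4–2.6 and in the proofs of Theorems 2.7 and 2.8, we assume Assumption 2.1 and $\ell<\infty$, and we use the following conventions. The constants in $O(\cdot)$ and $\asymp$ depend only on the problem, on $S$ and on the $w_j$. In particular they do not depend on $k,\gamma,\Gamma,K,M$. The point $x_0\ne x^*$ is taken close to $x^*$ after all parameters have been fixed, and $o(\cdot)$ refers to $x_0\to x^*$, uniformly in $k$.

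Put $\tau_k=t_{k+\ell-1}t_{k+\ell}$. Equation (2.4) gives $\rho<1+\alpha$, and we have $t_{k+j}\ge Mt_k^{\rho^j}$ for $j\ge1$. Hence

$$t_{k}=o(t_{k-1}),\qquad t_{k-1}^{1+\alpha}=o(t_k),\qquad t_{k-1}^{2+\alpha}\le\tau_k/M,\qquad \tau_k=o(t_k^2). \tag{2.13}$$

**Lemma 2.4** *We have $e_0=O(t_0)$ and $c_0=O(t_0^2)$. If $k\geq1$ and (2.12) holds, then*

$$e_k\asymp t_k,\qquad c_k=O(t_k^2),\qquad z_k=t_kw_k+O(\gamma t_k). \tag{2.14}$$

*In both cases, (2.11) implies*

$$\hat z_k-z_k=O(\Gamma t_k^{1+\alpha}). \tag{2.15}$$

**Proof** The first statement follows from (2.8) and the definition of $t_0$. For $k\ge1$, (2.12) and (2.13) give $\|z_k-t_kw_k\|\le(\ell\gamma+o(1))t_k$ and $c_k=O(t_k^2)$. Then (2.8) yields (2.14). Finally, (2.15) follows from (2.9), (2.11) and

$$\hat z_k-z_k=B_k^{-1}(\bar g_k-Gz_k)+B_k^{-1}(G-B_k)z_k.$$

**QED**

**Lemma 2.5** *There are $\gamma_0,\beta>0$, depending only on the problem, $S$ and the $w_j$, with the following property. Let $\gamma\le\gamma_0$ and $M\ge4\beta K/\gamma$, and let (2.11) and (2.12) hold for some $k\ge1$. Then the inner loop of iteration $k$ terminates, and it changes each $\zeta_{k+i}$ by at most $\gamma t_{k+i}$.*

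**Proof** The matrix $J_k$ differs by $o(1)$ from one of $p$ fixed matrices of full row rank. Thus $J_kJ_k^+=I$ and $\|J_k^+\|\le\beta$ for a suitable $\beta$. On the ball $\|\mu\|\le\gamma\tau_k/\beta$ we have

$$\|\zeta_{k+i}(\mu)-\zeta_{k+i}\|\le\gamma\tau_k/t_{k+i-1}\le\gamma t_{k+i},\qquad i=1,\dots,\ell. \tag{2.16}$$

Let $\zeta'_k,\dots,\zeta'_{k+\ell+1}$ denote the arguments of $D_k$ in (2.6). By (2.12) and (2.14)–(2.16), $\zeta'_j=t_jw_j+O(\gamma t_j)$ on this ball. Differentiating (2.6), we obtain

$$\begin{aligned}
\Phi_k'(\mu)\nu&=\sum_{i=1}^\ell q_k\left(\frac{2\zeta'_{k+i}-\zeta'_{k+i-1}-\zeta'_{k+i+1}}{t_{k+i-1}},\ \delta_i(\nu)\right)\\
&=-\sum_{i=1}^\ell q_k(w_{k+i-1},\delta_i(\nu))+O(\gamma\|\nu\|)=-\nu+O(\gamma\|\nu\|).
\end{aligned}$$

For small $\gamma_0$, the map $\mu\mapsto\mu+\Phi_k(\mu)$ therefore has Lipschitz constant at most $1/2$ on the ball.

Next we compare $\Phi_k(0)$ with $c_k+D(\zeta_k,\dots,\zeta_{k+\ell})$. Appending the argument $\zeta_{k+\ell+1}$ changes $D$ by $O(\tau_{k+1})$. Replacing $\zeta_k$ by $\hat z_k$ changes it by $O((K+\Gamma)t_kt_{k-1}^{1+\alpha})$. Replacing $D$ by $D_k$ changes it by $O(\Gamma t_k^{2+\alpha})$. By (2.13) all three changes are $o(\tau_k)$, and so

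$$\|\Phi_k(0)\|\le(K/M+o(1))\tau_k\le\gamma\tau_k/(2\beta).$$

The map is thus a contraction of the ball into itself. Its iterates converge to a zero of $\Phi_k$, so the loop terminates at a point where (2.16) holds. **QED**

**Lemma 2.6** *Let $K=C\Gamma$, where $C$ is a sufficiently large constant depending only on the problem, $S$ and the $w_j$. Let $\gamma$ and $M$ be as in Lemma 2.5. Suppose that (2.11) holds at iteration $k$, and that (2.12) holds there too if $k\geq1$. Then (2.12) holds at iteration $k+1$.*

**Proof** The first line of (2.12) is trivial after iteration $0$. After iteration $k\ge1$ it follows from Lemma 2.5, because $\zeta_{k+\ell+1}$ has not yet been changed. The second line follows from

$$z_{k+1}-\zeta_{k+1}=z_k-\hat z_k=O(\Gamma t_k^{1+\alpha}).$$

For $k\ge1$, (2.10) gives $c_{k+1}=c_k+Q(u_k)+O(t_k^3)$. Hence, with the updated plan,

$$\begin{aligned}
c_{k+1}+D(\zeta_{k+1},\dots,\zeta_{k+\ell+1})&=c_k+D(\hat z_k,\zeta_{k+1},\dots,\zeta_{k+\ell+1})+O(t_k^3)\\
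&=\Phi_k(\mu)+O(\Gamma t_k^{2+\alpha})=O(\Gamma t_k^{2+\alpha}).
\end{aligned}$$

For $k=0$ we have $b=O(t_0^2)$ and $c_1=c_0+b+Q(u_0)+O(t_0^3)$. The definition of $b$ then gives the same estimate. **QED**

We consider two choices of the matrices. The *exact version* has $\alpha=1$, $\rho=\rho_\ell$ and

$$H_{i,k}=Z_k^T\nabla^2c_i(x_k)Z_k,\qquad B_k=Z_k^T\nabla^2f(x_k)Z_k-\sum_i(Y_k^Tg_k)_iH_{i,k}. \tag{2.17}$$

The *secant version* uses interpolation in the manner of Wolfe (1959). A null step from $x$ to $x_+=x+Z(x)u$ provides the conditions

$$\hat Bu=\bar g(x_+)-\bar g(x),\qquad \hat H_iu=Z(x)^T\nabla c_i(x_+). \tag{2.18}$$

We let $B_k$ and $H_{i,k}$ be the symmetric parts of the matrices that satisfy (2.18) for $p$ steps. For $k>p$ these are the steps of the last $p$ iterations. For $k\le p$ they are the trial steps with $x=x_0$ and $u=t_0w_j$, $j=1,\dots,p$. We take $\alpha=\rho^{-p}$, where $\rho>1$ is the root of

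$$\rho^{\ell+1}+\rho^\ell=2+\rho^{-p}. \tag{2.19}$$

After iteration $0$, this version evaluates only $c$, $g$ and $A$, once per iteration.

**Theorem 2.7** *Let Assumption 2.1 hold, and let $H_1,\dots,H_m$ be linearly independent. Consider either version of Algorithm 2.2. For every sufficiently large $M$ there is a neighbourhood of $x^*$ such that, from any $x_0\ne x^*$ in it, the algorithm is well defined, $x_k\to x^*$, and*

$$0<\liminf_{k\to\infty}\frac{e_{k+1}}{e_k^\rho}\le\limsup_{k\to\infty}\frac{e_{k+1}}{e_k^\rho}<\infty. \tag{2.20}$$

*All iterations after the first are null iterations.*

**Proof** We prove (2.11) and (2.12) together by induction. By Lemma 2.6, it is enough to derive (2.11) at iteration $k$ from the estimates already available, with $\Gamma$ independent of $K$ and $M$.

In the exact version, the left side of (2.11) is $O(e_k)$, which is $O(t_k)$ by Lemma 2.4.

For the secant version, consider a null step with $x-x^*=O(t)$, $u=O(t)$ and $c(x)=O(t^2)$. By (2.9) and (2.10), the first right side in (2.18) is $Gu+O(t^2)$. Since $Z(x)^T\nabla c_i(x)=0$, the second is $H_iu+O(t^2)$. For $k\le p$ the errors of the matrices are therefore $O(t_0)$. For $k>p$, Lemma 2.4 gives $u_j/t_j=-w_j+O(\gamma)$ for $k-p\le j<k$. If $\gamma$ is small, these vectors form a matrix with bounded inverse, and the errors are $O(t_{k-p})$. In both cases the errors are $O(t_k^\alpha)$, because $t_k\ge t_j^{\rho^p}$ whenever $0\le k-j\le p$.

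We can thus fix $\gamma$, $\Gamma$, $K$, $M$ and the neighbourhood, in this order. Lemma 2.4 gives $e_k\asymp t_k$ for all $k\ge1$, and (2.20) follows from $t_{k+1}=Mt_k^\rho$. **QED**

The first few iterates may be farther from $x^*$ than $x_0$ is, but all lie within $O(e_0^{1/2})$ of it. We now ask whether the remaining range iteration can be removed.

**Theorem 2.8** *Let Assumption 2.1 hold.*

*(a) Suppose that $H(\lambda)$ is indefinite for every $\lambda\ne0$. Then iteration $0$ can be replaced by $2p+1$ null iterations, and the conclusions of Theorem 2.7 hold with no range iteration at all.*

*(b) Suppose that some $H(\lambda)$ is positive definite. Then there is a ball centred at $x^*$ such that no sequence of null iterations which stays in the ball, and starts where $\lambda^Tc>0$, converges to $x^*$.*

**Proof** (a) The hypothesis implies that the $H_i$ are linearly independent. By compactness there is $\sigma>0$ such that the largest eigenvalue of $H(\lambda)$ is at least $2\sigma$ for all unit $\lambda$. By (2.11), that of $\sum_i\lambda_iH_{i,0}$ is at least $\sigma$. The compact convex set

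$$\{(\operatorname{tr}H_{i,0}X)_{i=1}^m:\ X\succeq0,\ \operatorname{tr}X\le1\}$$

therefore has support function at least $\sigma$ on unit vectors, and so it contains the ball of radius $\sigma$ about $0$.

Take $b$ from (2.5), and let $X\succeq0$ have least trace subject to $\operatorname{tr}H_{i,0}X=b_i$ for all $i$. Then $\operatorname{tr}X\le\|b\|/\sigma$, so $X=\sum_{j=1}^pa_ja_j^T$ with $a_j=O(t_0)$. Starting from $x_0$, apply $x\leftarrow x+Z(x)u$ with

$$u=a_1,\,-a_1,\,\dots,\,a_p,\,-a_p,\,u_0$$

in turn, and call the result $x_1$. Then $z_1=z_0+u_0$, and (2.10) gives

$$c_1=c_0+2\sum_jQ(a_j)+Q(u_0)+O(t_0^3)=c_0+b+Q(u_0)+O(\Gamma t_0^{2+\alpha}).$$

These are the only properties of iteration $0$ needed in Lemma 2.6.

(b) Choose the ball so that $Z(x)^T\nabla^2(\lambda^Tc)(x')Z(x)$ is positive definite for all $x,x'$ in it. For a null step $h=Z(x)u$ with both ends in the ball,

$$\lambda^Tc(x+h)-\lambda^Tc(x)=\int_0^1(1-s)\,h^T\nabla^2(\lambda^Tc)(x+sh)\,h\,ds\ge0.$$

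Thus $\lambda^Tc_k$ cannot tend to zero. **QED**

The two cases together cover an open dense set of tuples $(H_1,\dots,H_m)$. Indeed, if (a) fails, some $H(\lambda)$ with $\lambda\neq0$ is positive semidefinite, and replacing each $H_i$ by $H_i+\epsilon\lambda_iI$ gives case (b).

Finally, we allow a range iteration whenever $k$ is a multiple of $L$. No condition on the $H_i$ is needed here.

**Theorem 2.9** *Let Assumption 2.1 hold, let $2\le L<\infty$, and put $\omega=3^{1/L}$. There is an algorithm which uses derivatives up to the second order at its iterates, takes range iterations only when $L$ divides $k$, and converges locally with $e_{k+1}=O(e_k^\omega)$.*

**Proof** We describe one cycle $x_0,\dots,x_L$ with $x_0\ne x^*$. Let $W_j$ be the Hessian of the Lagrangian at $x_j$ with multipliers $Y_j^Tg_j$. Let $\bar d_j$ be the SQP step, defined by $A_j^T\bar d_j=-c_j$ and $Z_j^TW_j\bar d_j=-\bar g_j$. Both $A_j^T$ and $Z_j^TW_j$ map $x_j+\bar d_j-x^*$ to vectors of size $O(e_j^2)$. Assumption 2.1 therefore gives $x_j+\bar d_j-x^*=O(e_j^2)$.

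In this proof let $t=\|c_0\|+\|\bar g_0\|\asymp e_0$ and $t_j=t^{\omega^j}$, so that $t_L=t^3$. Fix a unit vector $w$, and put $\zeta_j=t_jw$ for $1\le j<L$ and $\zeta_L=0$. With $d=\bar d_0+Z_0\zeta_1$, and with $D_0$ formed from (2.17), define

$$\begin{aligned}
x_1&=x_0+d-Y_0\big(\tfrac12c''(x_0)[d,d]+D_0(\zeta_1,\dots,\zeta_L)\big),\\
x_{j+1}&=x_j+Z_ju_j,\qquad u_j=S^T\bar d_j+\zeta_{j+1},\qquad 1\le j<L.
\end{aligned}$$

We claim that for $1\le j\le L$

$$z_j=\zeta_j+O(t_{j-1}^2),\qquad c_j+D(\zeta_j,\dots,\zeta_L)=O(t^3). \tag{2.21}$$

For $j=1$ this follows from (2.1) and Taylor's theorem. Suppose that it holds for some $j<L$. Since $\omega<2$, (2.8) gives $e_j\asymp t_j$. Hence

$$u_j=\zeta_{j+1}-z_j+O(t_j^2)=\zeta_{j+1}-\zeta_j+O(t_{j-1}^2).$$

It follows that $z_{j+1}=\zeta_{j+1}+O(t_j^2)$ and, by (2.10), that $c_{j+1}=c_j+Q(\zeta_{j+1}-\zeta_j)+O(t^3)$. This proves (2.21).

Thus $e_j\asymp t_j$ for $j<L$, and $e_L=O(t_{L-1}^2+t^3)=O(t_L)$. Every iteration of the cycle satisfies $e_{j+1}=O(e_j^\omega)$, and we repeat the cycle. **QED**

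## 3 Optimality of the Orders

By a *method* we mean any deterministic rule that computes $x_{k+1}$ from $x_0,\dots,x_k$ and from the values of $f$, $c$ and their first and second derivatives at these points. Memory and arithmetic are unrestricted.

We shall modify the problem in response to the method, as in the resisting oracle arguments of Nemirovsky and Yudin (1983). The modification moves the solution but preserves the first and second derivatives there. The bounds therefore hold even if the method knows these derivatives in advance.

For finite $\ell$ define

$$F(\zeta_1,\dots,\zeta_\ell)=\sum_{j=1}^\ell q(\zeta_j,\zeta_{j+1}-\zeta_j),\qquad \zeta_{\ell+1}=0. \tag{3.1}$$

**Lemma 3.1** *If $\ell<\infty$, there is a nonzero polynomial $P$ on $\Re^m\times\Re^p$ such that $P(F(\zeta_1,\dots,\zeta_\ell),\zeta_1)$ vanishes identically.*

**Proof** For $2\le j\le\ell$, the derivative of $F$ with respect to $\zeta_j$ is $q(\zeta_{j-1}-2\zeta_j+\zeta_{j+1},\cdot)$. No $\ell-1$ vectors are spanning, so these derivatives together have rank less than $m$. The Jacobian of the polynomial map $(\zeta_1,\dots,\zeta_\ell)\mapsto(F,\zeta_1)$ thus has rank less than $n$ everywhere. By the Jacobian criterion, $n$ real polynomials with this property are algebraically dependent. **QED**

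If $\ell=\infty$, we choose a unit vector $\lambda$ with $H(\lambda)=0$ and put $P(s,z)=\lambda^Ts$. In both cases let

$$V=\{d\in\Re^n:\ P(A^{*T}d,S^Td)=0\}.$$

This is the zero set of a nonzero polynomial $R$, and $0\in V$.

**Lemma 3.2** *There is $\kappa\in(0,1]$ such that every closed ball of radius $r>0$ contains a point at distance at least $\kappa r$ from $V$.*

**Proof** The polynomials of degree at most $\deg R$ form a finite dimensional space, which is invariant under translations and dilations. By equivalence of norms there is $C\ge1$ such that, for all $a$ and $r$,

$$\max_{\|d-a\|\le2r}\|\nabla R(d)\|\le\frac Cr\max_{\|d-a\|\le r}|R(d)|.$$

The maximum on the right is positive. By the mean value theorem, $R$ has no zero at distance less than $r/C$ from a point where this maximum is attained. **QED**

The next lemma shows that a superlinearly convergent run of null iterations must start close to $V$.

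**Lemma 3.3** *Let Assumption 2.1 hold, and let $x_k\to x^*$ q-superlinearly. If $k$ is large, $N>k$, and iterations $k,\dots,N-1$ are null iterations, then*

$$\operatorname{dist}(x_k-x^*,V)=O(e_{k+\ell-1}e_{k+\ell}+e_k^3+e_N), \tag{3.2}$$

*uniformly in $k$ and $N$. The first term is omitted if $\ell=\infty$.*

**Proof** We may assume that $e_{j+1}\le e_j/2$ for $j\ge k$. Let $s_j=A^{*T}(x_j-x^*)$, so that $x_j-x^*=Y^*s_j+Z^*z_j$. Expanding $A_j$ in (1.3) gives

$$s_j-s_{j+1}=c''(x^*)[x_j-x^*,\,x_{j+1}-x_j]+O(e_j^3),\qquad k\le j<N. \tag{3.3}$$

The right side is $O(e_j^2)$, so $s_j=O(e_j^2+e_N)$ for $k\le j\le N$. Substituting this in (3.3), we get

$$s_j-s_{j+1}=q(z_j,z_{j+1}-z_j)+O(e_j^3+e_je_N).$$

We sum these relations. The terms $q(z_j,z_{j+1}-z_j)$ with $j\ge N$ add up to $O(e_N^2)$, and hence

$$s_k=\sum_{j=k}^\infty q(z_j,z_{j+1}-z_j)+O(e_k^3+e_N).$$

If $\ell<\infty$, the series equals $F(z_k,\dots,z_{k+\ell-1})+O(e_{k+\ell-1}e_{k+\ell})$, and (3.2) follows from Lemma 3.1. If $\ell=\infty$, the series is orthogonal to $\lambda$, and (3.2) follows again. **QED**

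**Theorem 3.4** *Let Assumption 2.1 hold. Fix a method, a point $x_0$ and $\epsilon>0$. There are a map $\Psi:\Re^n\to\Re^n$ and a point $\tilde x$ with the following properties.*

*(a) The map $\Psi(x)-x$, its first two derivatives, and the Lipschitz constant of its second derivative are bounded by $\epsilon$. Moreover $\Psi(\tilde x)=x^*$, $\Psi'(\tilde x)=I$ and $\Psi''(\tilde x)=0$.*

*(b) Apply the method to $(f\circ\Psi,c\circ\Psi)$ from $x_0$, and let $e_k=\|x_k-\tilde x\|$. Then $e_k>0$ for all $k$. If $e_{k+1}/e_k\to0$, there is $\eta>0$ such that*

$$e_{k+\ell-1}e_{k+\ell}+e_N\ge\eta\,e_{k-1}^3 \tag{3.4}$$

*for all large $k$ and all $N>k$ for which iterations $k,\dots,N-1$ are null iterations. The first term is omitted if $\ell=\infty$.*

**Proof** Let $\phi$ be a smooth function with compact support in the open unit ball, and with $\phi(x)=1$ for $\|x\|\le1/2$. Put $\theta=\kappa/8$ and $r_i=\theta^i$, and let $\delta\in(0,1]$ be small. We shall choose vectors $\xi_i$ with $\|\xi_i\|\le\delta r_i^3$. Define

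$$y_i=x^*+\sum_{j=1}^i\xi_j,\qquad \Psi_i(x)=x-\sum_{j=1}^i\phi\Big(\frac{x-y_{j-1}}{r_j}\Big)\xi_j,$$

and let $U_i$ be the open ball with centre $y_{i-1}$ and radius $r_i$. Let $\tilde x=\lim y_i$ and $\Psi=\lim\Psi_i$.

Since $\|\xi_i\|+r_{i+1}<r_i/4$, the ball $U_{i+1}$ and the point $\tilde x$ lie within $r_i/4$ of $y_{i-1}$. So each term of the series for $\Psi$ is constant near $\tilde x$, and the derivatives of different terms have disjoint supports. The derivative of order $\nu\le3$ of the $i$-th term is $O(\delta r_i^{3-\nu})$. The series therefore converges uniformly with two derivatives, and the third derivatives of its partial sums are $O(\delta)$. For small $\delta$ this proves (a), whatever the $\xi_i$ are.

Suppose that $\xi_1,\dots,\xi_{i-1}$ have been chosen. Run the method from $x_0$ on $(f\circ\Psi_{i-1},c\circ\Psi_{i-1})$. If no iterate enters $U_i$, put $\xi_i=0$. Otherwise let $x$ be the first iterate in $U_i$, and use Lemma 3.2 to choose $\xi_i$ so that

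$$\operatorname{dist}(x-y_i,V)\ge\kappa\delta r_i^3.$$

The maps $\Psi$ and $\Psi_{i-1}$ agree outside a compact subset of $U_i$. Hence the two runs agree up to and including their first iterate in $U_i$. Also $\|\tilde x-y_i\|\le2\theta^3\delta r_i^3\le\kappa\delta r_i^3/2$. In the run on the final problem we thus have

$$\operatorname{dist}(x_k-\tilde x,V)\ge\tfrac12\kappa\delta r_i^3\quad\text{whenever }x_k\text{ is the first iterate in }U_i. \tag{3.5}$$

A first iterate equal to $\tilde x$ would be the first iterate in $U_i$ for large $i$. This contradicts (3.5), because $0\in V$. So $e_k>0$ for all $k$.

Now let $e_{k+1}/e_k\to0$ and let $k$ be large, so that $e_{k-1}=\min_{j<k}e_j$. Take the least $i$ with $2r_i\le e_{k-1}$. Then $r_i>\theta e_{k-1}/2$. Every point of $U_i$ is at distance less than $2r_i$ from $\tilde x$, so $x_0,\dots,x_{k-1}\notin U_i$. On the other hand $e_k=o(r_i)$, so $x_k\in U_i$. By (3.5),

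$$\operatorname{dist}(x_k-\tilde x,V)\ge\kappa\delta\theta^3e_{k-1}^3/16.$$

By (a), the modified problem satisfies Assumption 2.1 at $\tilde x$, with the same $A^*$, $G$ and $H_i$, and hence with the same $V$. We apply Lemma 3.3 to it. Since $e_k^3=o(e_{k-1}^3)$, (3.4) follows. **QED**

We say that a method has *period $L$* if it takes range iterations only when $L$ divides $k$. It has *period $\infty$* if it takes finitely many in each run. Put $3^{1/\infty}=1$.

**Theorem 3.5** *Let Assumption 2.1 hold, let $2\le L\le\infty$, and define*

$$\rho(L,\ell)=\max\{3^{1/L},\rho_\ell\}. \tag{3.6}$$

*(a) Unless $L=\ell=\infty$, some method of period $L$ converges locally with $e_{k+1}=O(e_k^{\rho(L,\ell)})$.*

*(b) No method of period $L$ converges with $e_{k+1}=o(e_k^{\rho(L,\ell)})$ on the modified problem that Theorem 3.4 associates with it and its starting point.*

*In particular, a method with finitely many range iterations can guarantee q-superlinear convergence on such modified problems if and only if $H_1,\dots,H_m$ are linearly independent.*

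**Proof** Part (a) follows from Theorems 2.7 and 2.9. In their proofs the problem enters the constants only through its derivatives at the solution and a Lipschitz constant on a ball of fixed radius. So one method and one neighbourhood serve for all modifications as in Theorem 3.4(a) with small $\epsilon$.

For (b), write $\rho=\rho(L,\ell)$, and suppose that $e_k\to0$ and $e_{k+1}=o(e_k^\rho)$. Then $e_{k-1+j}=o(e_{k-1}^{\rho^j})$ for each $j\ge1$. If $\ell<\infty$, we have $\rho^{\ell}+\rho^{\ell+1}\ge3$, so the first term in (3.4) is $o(e_{k-1}^3)$. If $L<\infty$, take $k\equiv1\pmod L$ and $N=k+L-1$. Then $e_N=o(e_{k-1}^3)$, because $\rho^L\ge3$. If $L=\infty$, let $N\to\infty$ for each large $k$. In either case (3.4) is contradicted. **QED**

## 4 Examples

We first compute the index for generic data. The symmetric $p\times p$ matrices that annihilate $j$ independent vectors form a subspace of codimension $jp-j(j-1)/2$. The vectors are spanning exactly when the $H_i$ are independent modulo this subspace. For almost all $(H_1,\dots,H_m)$, the index is therefore the least $j\le p$ with

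$$jp-j(j-1)/2\ge m.$$

Thus $\ell=1$ generically when $n\ge2m$, and then $\rho_\ell=(\sqrt{13}-1)/2$. The index is always infinite when $m>p(p+1)/2$. It is also infinite if a constraint is linear, so constraints known to be linear should be eliminated first. Table 1 lists values of (3.6).

| | $L=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\ell=1$ | 1.732 | 1.442 | 1.316 | 1.303 | 1.303 | 1.303 | 1.303 | 1.303 |
| $\ell=2$ | 1.732 | 1.442 | 1.316 | 1.246 | 1.201 | 1.175 | 1.175 | 1.175 |
| $\ell=3$ | 1.732 | 1.442 | 1.316 | 1.246 | 1.201 | 1.170 | 1.122 | 1.122 |
| $\ell=\infty$ | 1.732 | 1.442 | 1.316 | 1.246 | 1.201 | 1.170 | 1.116 | 1 |

Table 1. Optimal worst case q-orders for period $L$ and index $\ell$

Each row with finite $\ell$ is eventually constant. For $\ell=1$, a range space step in every fifth iteration gives no better q-order than a single one at the start.

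Two common constraints illustrate the two cases of Theorem 2.8. In both, the objective is any function for which Assumption 2.1 holds.

Consider first $X^TX=I$, where $X\in\Re^{N\times r}$ and $N\ge2r$. We identify $\Re^m$ with the symmetric $r\times r$ matrices. On tangent matrices, $q(U,U')=U^TU'+U'^TU$. Choose $U$ with $X^{*T}U=0$ and $U^TU=I$. Then $q(U,UE/2)=E$ for every symmetric $E$, so $\ell=1$. The trace of $q(U,U)$ is a positive definite form in $U$. Hence one range iteration is enough for the order $(\sqrt{13}-1)/2$. Locally, one is also necessary from starting points with $\|X\|_F^2>r$.

Consider next the single constraint $u^Tv=1$, where $u,v\in\Re^N$ and $N\ge2$. Its Hessian has $N$ positive and $N$ negative eigenvalues, so it is indefinite on every hyperplane. Null steps alone therefore converge to the solution with q-order $(\sqrt{13}-1)/2$, from every other nearby point, feasible or not.

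Our results are local, and we have not tested the algorithms numerically. The bounds of Section 3 concern the one step q-order in the worst case over problems with Lipschitz second derivatives. They do not exclude higher orders on smoother problems, higher r-orders, or gains from evaluations at points that are not iterates. A practical version of Algorithm 2.2 would also need an adaptive choice of $M$ and a globalization strategy.
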